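# Rigidity and tolerance for 1d random Schrödinger operators with general decay profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n$ be the discrete Schrödinger operator on $\{1,\dots,n\}$ whose independent potential has standard deviation $\sigma(s)/\sqrt n$ at distance $sn$ from one end, with $\sigma$ smooth and nonincreasing. Each bulk energy gives a Brownian carousel point process. For $\sigma(s)\propto s^{\eta-1/2}$ this is Han's process $\eta Sch^*$ when $0<\eta\le\frac12$, and $\mathrm{Sine}_\beta$ when $\eta=0$. We ask what the points outside a bounded interval reveal about the points inside. For every profile, given the outside points and the number of inside points, the inside positions have a law equivalent to Lebesgue measure. If $s\sigma(s)^2$ is monotone near $0$ and $s\sigma'(s)/\sigma(s)$ is bounded, the number is determined exactly when $\int_0^1(s\sigma(s))^{-2}ds=\infty$. Otherwise the conditional law is equivalent to a Poisson process. Among power laws, the transition therefore lies at the random matrix point $\eta=0$. When $\int_0^1\sigma^2=\infty$, we also prove that the rescaled eigenvalues of $H_n$ converge to the carousel, in measure with respect to the energy.

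## 1. Introduction

Call a smooth nonincreasing function $\sigma:(0,1]\to(0,\infty)$ a *profile*, and let

$$(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\frac{\omega_\ell}{\sqrt n}\,\sigma\Big(\frac{n+1-\ell}{n}\Big)\psi_\ell,\qquad \psi_0=\psi_{n+1}=0 .$$

The $\omega_\ell$ are independent, with mean $0$, variance $1$ and uniformly bounded third absolute moments. For $0<|E|<2$ put $\rho=(1-E^2/4)^{-1/2}$, and let $\Lambda_{n,E}$ be the spectrum of $\rho n(H_n-E)$.

Kritchevski, Valkó and Virág [KVV] obtained the limit $Sch_\tau$ for a constant profile and the limit $\mathrm{Sine}_\beta$ for $\sigma(s)\propto s^{-1/2}$. Han [Han] connected these cases through the family

$$\sigma(s)=\sigma_0\,s^{\eta-\frac12}. \tag{1.1}$$

For $0<\eta\le\frac12$ he showed that $\Lambda_{n,E}$, after a deterministic shift, converges to $\eta Sch^0$. Here $\eta Sch^\phi=\{\lambda:\vartheta^\lambda(1)\in\phi+2\pi\mathbb Z\}$, where

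$$d\vartheta^\lambda=\lambda\,du+\rho\,\sigma(1-u)\big(d\mathcal B+\mathrm{Im}[e^{-i\vartheta^\lambda}d\mathcal W]\big),\qquad\vartheta^\lambda(0)=0, \tag{1.2}$$

and $\mathcal B,\mathcal W$ are independent standard real and complex Brownian motions. Taking $\phi$ uniform gives $\eta Sch^*$.

Formula (1.1) also makes sense for $\eta<0$. We ask what changes when the family passes through $\mathrm{Sine}_\beta$, and we find the answer in the conditional laws of the process.

Following Ghosh and Peres [GP], a point process is *number rigid* if the points outside any bounded set determine the number of points inside. Rigidity of $\mathrm{Sine}_\beta$ is due to Chhaibi and Najnudel [CN] and to Dereudre, Hardy, Leblé and Maïda [DHLM]. The latter also identified the conditional laws, which are equivalent to Lebesgue measure. Both proofs start from the β-ensembles, for which a general profile has no known substitute.

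Sufficient conditions for rigidity of other random Schrödinger operators appear in [GGL, Dj]. In the opposite direction, Peres and Sly [PS] found a rigidity transition for Gaussian perturbed lattices in dimension at least three, and Dereudre and Vasseur [DV] constructed a long-range Riesz gas that is not rigid. To our knowledge, the conditional laws of a Brownian carousel have been studied only for $\mathrm{Sine}_\beta$.

### 1.1. The point process limit

A *speed* is a nonincreasing function $f:[0,\infty)\to[0,\infty)$ with $\int f=1$. Write $F(t)=\int_t^\infty f$. Let $B=B_1+iB_2$ have independent standard Brownian components, and consider

$$d\alpha^\lambda=\lambda f\,dt+\mathrm{Re}[(e^{-i\alpha^\lambda}-1)\,dB],\qquad\alpha^\lambda(0)=0. \tag{1.3}$$

We use two facts from [VV1, Proposition 9, Remark 10, Corollary 11].

- For $\lambda>0$, the integer $\lfloor\alpha^\lambda(t)/2\pi\rfloor$ is nondecreasing in $t$.
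- The limit $N(\lambda)=\lim_{t\to\infty}\alpha^\lambda(t)/2\pi$ is the counting function of a simple stationary point process $\Lambda_f$ of intensity $1/2\pi$. This is the *Brownian carousel*.

A profile and an energy determine a speed by

$$t(s)=\frac{\rho^2}2\int_s^1\sigma^2,\qquad f(t(s))=\frac{2}{\rho^2\sigma(s)^2},\qquad f=0\ \text{ on }[t(0),\infty).$$

Then $F(t(s))=s$, and this time change turns the equation for $\vartheta^\lambda-\vartheta^0$ into (1.3). We denote the resulting carousel by $\Lambda_{\sigma,E}$. For the family (1.1) it is $\eta Sch^*$ if $\eta>0$ and a $\mathrm{Sine}_\beta$ process if $\eta=0$. The next result shows that it also describes $H_n$ when $\eta<0$.

**Theorem 1.1.** Let $\sigma$ be a profile with $\int_0^1\sigma^2=\infty$. For any bounded metric $d$ that induces weak convergence of laws of point processes,
$$\int_{-2}^2 d\big(\mathrm{Law}\,\Lambda_{n,E},\ \mathrm{Law}\,\Lambda_{\sigma,E}\big)\,dE\longrightarrow0 .$$

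### 1.2. The rigidity transition

Two measures are *equivalent*, written $\sim$, if they have the same null sets. Points in an interval are always listed in uniformly random order.

**Theorem 1.2.** Let $\sigma$ be a profile such that $s\sigma(s)^2$ is monotone near $0$ and $s\sigma'(s)/\sigma(s)$ is bounded. Put
$$J=\int_0^1\frac{ds}{s^2\sigma(s)^2}.$$
Fix $0<|E|<2$ and a bounded interval $I$, and condition $\Lambda_{\sigma,E}$ on its points outside $I$. Almost surely:

1. If $J=\infty$, the number $k$ of points in $I$ is determined, and their law is equivalent to Lebesgue measure on $I^k$.
2. If $J<\infty$, the law of the points in $I$ is equivalent to that of a unit Poisson process on $I$.

In the second case the process is insertion and deletion tolerant in the sense of Holroyd and Soo [HS]. The criterion depends neither on the energy nor on the overall strength of the disorder.

**Corollary 1.3.** For the profiles (1.1), alternative (1) holds when $0\le\eta\le\frac12$ and alternative (2) holds when $\eta<0$. Alternative (1) also holds for every $\eta Sch^\phi$ with $0<\eta\le\frac12$, and in particular for $Sch_\tau$. For $\sigma(s)^2=s^{-1}\log^a(e/s)$ with $a\ge0$, the process is number rigid if and only if $a\le1$.

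Heuristically, deleting one eigenvalue while fixing all the others changes the limiting potential by an amount of order $1/s$. The integral $J$ is the Cameron–Martin energy of such a change.

### 1.3. Properties of general carousels

Theorem 1.2 follows from two results on general speeds. Let $P$ be the law of $\Lambda_f$. Let $P^!$ be its reduced Palm measure, that is, the law seen from a typical point after that point is removed.

**Theorem 1.4.** For every speed $f$, all translates of $P^!$ are equivalent. Consequently, given the points of $\Lambda_f$ outside a bounded interval $I$ and the number $k$ of points inside, the inside points have a law equivalent to Lebesgue measure on $I^k$.

**Theorem 1.5.** Let $f$ be a speed.

1. Suppose that $f$ is positive and locally absolutely continuous, with $\int_0^\infty(f'/f)^2dt<\infty$. Then $P^!\sim P$, and the law inside a bounded interval, given the outside, is equivalent to a Poisson process.
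2. Put $D(K)=1+\int_0^\infty\min(K/f,\,f/K)\,dt$. If $\int_0^1\frac{dK}{K\,D(K)}=\infty$, then $\Lambda_f$ is number rigid.

The processes that fail to be rigid are still hyperuniform.

**Proposition 1.6.** For every speed and all $\lambda,t>0$,
$$4\pi^2\,\mathrm{Var}\,N(\lambda)\le\pi^2+4t+2\pi\lambda F(t).$$

As $\lambda\to\infty$, the variance is thus always $o(\lambda)$. It is $O(\lambda^{2|\eta|/(1+2|\eta|)})$ for (1.1) with $\eta<0$, and $O(\log^{1+a}\lambda)$ for the logarithmic profiles above.

**Remark 1.7.** We do not claim that the two conditions in Theorem 1.5 cover all speeds. Nor does Theorem 1.1 assert convergence at every fixed energy.

### 1.4. Plan of the paper

Section 2 describes the Palm measure through a linear system. Theorem 1.4 is proved in Section 3 and Theorem 1.5(1) in Section 4. Section 5 contains the variance estimates and completes the proofs of Theorems 1.5 and 1.2 and Corollary 1.3. Section 6 proves Theorem 1.1.

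## 2. A linear system and the Palm measure

### 2.1. Technical preparations

Let $z=x+iy$ be a continuous path in the upper half-plane. Put $dm=\frac f{2y}\,dt$ and consider

$$dA=-\mu C\,dm,\qquad dC=A\Big(\frac{\mu fy}2\,dt-dx\Big). \tag{2.1}$$

In the variables $(A,\,C+xA)$ this is a linear ODE, so it makes sense for every path. It is the carousel Dirac system of [VV2], written as an indefinite string in the sense of [EK]. For real $\mu$ and a nonzero real solution, define its phase $\alpha$ by
$$\psi=\frac{C-iyA}{\sqrt y}=|\psi|e^{i\alpha/2}.$$

We say that $z$ is *driven by* $B$ if $dz=y\,dB$, where $B$ is a planar Brownian motion plus an absolutely continuous drift. Itô's formula then shows that (2.1) is equivalent to

$$d\log\psi=\Big(\frac{i\mu f}2+\frac14\Big)dt+\frac i2\big(e^{-i\alpha}dB-dB_1\big). \tag{2.2}$$

In particular, $\alpha$ satisfies the SDE in (1.3) with parameter $\mu$, and $d\log|\psi|^{-2}=\mathrm{Im}[e^{-i\alpha}dB]-\frac12dt$.

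Unless stated otherwise, $z$ is driven by $B$ and starts at $i$. Thus $y=e^{B_2-t/2}$, and we take $m(0)=0$. Let $(A^\mu,C^\mu)$ be the solution starting at $(0,1)$. Its phase is $\alpha^\mu$, and

$$\partial_\mu\alpha^\mu(t)=|\psi^\mu(t)|^{-2}\int_0^tf|\psi^\mu|^2>0,\qquad |\psi^0|^2=1/y. \tag{2.3}$$

Set
$$\mathcal S_t=\{\mu\ne0:A^\mu(t)=0\}=\{\mu\neq0:\alpha^\mu(t)\in2\pi\mathbb Z\}.$$
For $\lambda>0$, the numbers of points of $\mathcal S_t$ in $(0,\lambda]$ and in $[-\lambda,0)$ are nondecreasing in $t$. Write $\mathcal S$ for the vague limit of $\mathcal S_t$ when it exists.

Our main tool is a form of the double commutation method (see [GT]). Let $g=m+\text{const}$ have no zeros, and define a new path by

$$\tilde y=g^2y,\qquad d\tilde x=g^2\,dx. \tag{2.4}$$

If $(A,C)$ solves (2.1) with $\mu\ne0$, direct differentiation shows that

$$\tilde A=A/g,\qquad\tilde C=gC+A/\mu \tag{2.5}$$

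solves (2.1) for $\tilde z$, and that $d\tilde C=g\,dC$. The zeros of $A$ are unchanged. Multiplying a path by a positive constant does not change them either.

We use Girsanov's theorem in the following form, obtained by stopping when $\int|h|^2$ reaches a given level.

**(G)** If $W$ is a Brownian motion with a deterministic drift and $h$ is progressively measurable, then the law of $W+\int h\,dt$, restricted to the event $\{\int|h|^2dt<\infty\}$, is absolutely continuous with respect to the law of $W$.

### 2.2. The Palm measure

Let $\mathbb P$ be the law under which $B$ is standard, and $\mathbb P_u$ the law under which $B$ has drift $i1_{t>u}$. Up to a time $t\ge u$, the density of $\mathbb P_u$ with respect to $\mathbb P$ is $y(t)/y(u)$. The laws $\mathbb P_u$, $0\le u<\infty$, are all equivalent.

The computation in the next lemma is the one behind the eigenvector shape theorems of [RV] and [Han, Lemma 5.3]. For $\mathrm{Sine}_\beta$, an operator description of the Palm measure is given in [VV3].

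**Lemma 2.1.** Under $\mathbb P^*=\int f(u)\,\mathbb P_u\,du$, the limit $\mathcal S$ exists almost surely and has law $P^!$. Hence under every $\mathbb P_u$ it exists and has a law equivalent to $P^!$.

*Proof.* Let $Z$ be a copy of the standard process $B$, and let

$$d\theta^\lambda=\lambda f\,dt+\mathrm{Re}[e^{-i\theta^\lambda}dZ],\qquad\theta^\lambda(0)=0. \tag{2.6}$$

For each fixed $\lambda$, the family $(\theta^{\lambda+\mu}-\theta^\lambda)_\mu$ solves (1.3) with $dB=e^{-i\theta^\lambda}dZ$. Put $\Lambda_t=\{\lambda:\theta^\lambda(t)\in U+2\pi\mathbb Z\}$, with $U$ independent and uniform on $[0,2\pi]$.

Take $\varphi\in C_c(\mathbb R)$ and a bounded continuous functional $G$. Integrating over $U$, changing variables to $\lambda$ and using (2.3) gives

$$\mathbb E\sum_{\lambda\in\Lambda_t}\varphi(\lambda)G(\Lambda_t-\lambda)
=\frac{\int\varphi}{2\pi}\,\mathbb E\big[\partial_\mu\alpha^\mu(t)|_{\mu=0}\,G(\mathcal S_t+\delta_0)\big]
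=\frac{\int\varphi}{2\pi}\int_0^tf(u)\,\mathbb E_u\,G(\mathcal S_t+\delta_0)\,du .$$

Since $\alpha^\lambda(t)\to2\pi N(\lambda)$ and $U$ is uniform, $\Lambda_t\Rightarrow\Lambda_f$. The intensities also converge, so the counts are uniformly integrable and the left side converges to the same expression for $\Lambda_f$.

Thus under $\mathbb P^*$ the law of $\mathcal S_t$ tends to $P^!$. Its counts are tight and monotone in $t$, so $\mathcal S_t$ converges almost surely. ∎

**Lemma 2.2.** If all translates of $P^!$ are equivalent, the second assertion of Theorem 1.4 holds. If $P^!\sim P$, the law inside a bounded interval, given the outside, is equivalent to a Poisson process.

*Proof.* For a law $Q$ on configurations, let $\pi_k[Q]$ be the joint measure of the inside points $(\lambda_1,\dots,\lambda_k)$ and the outside configuration, on the event that there are $k$ inside points, summed over the $k!$ orderings. Let $P^!_\lambda$ be the translate of $P^!$ by $\lambda$. Campbell's formula reads
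$$\pi_k[P]=\frac{d\lambda_1}{2\pi}\,\pi_{k-1}[P^!_{\lambda_1}].$$

Under the first hypothesis, $\pi_k[P]$ is therefore equivalent to the product of $d\lambda_1$ and its own marginal in the other variables. By symmetry the same holds for each $\lambda_j$, and this property passes to marginals. Removing the variables one at a time shows that $\pi_k[P]$ is equivalent to the product of Lebesgue measure on $I^k$ and its outside marginal.

Under the second hypothesis, stationarity gives $\pi_k[P]\sim d\lambda_1\otimes\pi_{k-1}[P]$. Hence $\pi_k[P]\sim d\lambda_1\cdots d\lambda_k\otimes\pi_0[P]$ for all $k$, which is the claim. ∎

## 3. Moving an eigenvalue

This section proves Theorem 1.4. We work under $\mathbb P_1$. Let $\tilde z$ be the path (2.4) with $g=m$ and $\tilde x(0)=0$, and let $\mathbb Q$ be its law. For $t>0$ it is driven by

$$d\tilde B=dB+2i\,\frac{m'}m\,dt. \tag{3.1}$$

Near $t=0$ we have $m\asymp t$, $m'\asymp 1$ and $\tilde z=O(t^2)$. Implied constants in this section may be random.

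Call a solution for $\tilde z$ *recessive* if $f|\psi|^2$ is integrable at $0$. For each real $\mu$ there is exactly one, up to a scalar.

- For $\mu\ne0$, the solution (2.5) has $\tilde C(0+)=A(0)/\mu$, and $\frac f2|\tilde\psi|^2=\frac{m'}{m^2}\tilde C^2+\frac{fy}2A^2$. It is recessive exactly when $A(0)=0$, in which case $\tilde C=O(m)$.
- For $\mu=0$, the recessive solution is $(1,-\tilde x)$.

It follows that

$$\mathcal S_t=\{\mu\in\mathbb R:\text{the recessive solution for }\tilde z\text{ has }\tilde A(t)=0\}. \tag{3.2}$$

Let $\Theta(\mu)=e^{i\alpha(1)}$, where $\alpha$ is the phase of the recessive solution. This is an analytic function of $\mu$, determined by $\tilde z|_{(0,1]}$. Denote its law by $\mathcal P$.

### 3.1. Recognizing the transformed path

**Lemma 3.1.** Let $\mathcal T$ be $(0,1]$ or $(0,\infty)$. In some filtration, let $W$ be a planar Brownian motion with drift $i1_{t>1}$. Let $\hat z$ be an adapted path on $\mathcal T$, driven by $\hat B$, with $\hat z(0+)=0$. Let $M$ be adapted, with $M'=-f/(2\hat y)$, and assume that $M\to\infty$ and $\hat yM^2\to1$ as $t\to0$. Suppose that, as long as $M>0$,
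$$d\hat B=dW+\big(h-2iM'/M\big)\,dt .$$
Then on the event $\{M>0\text{ on }\mathcal T,\ \int_{\mathcal T}|h|^2<\infty\}$, the law of $\hat z$ is absolutely continuous with respect to the restriction of $\mathbb Q$ to $\mathcal T$.

*Proof.* Let $z^\circ$ start at $i$ and be driven by $W+\int h\,dt$. The processes $\log y^\circ$ and $\log(\hat yM^2)$ have the same differential and the same limit at $0$, so they are equal. Then $(1/M)'=f/(2y^\circ)$, which gives $m^\circ=1/M$.

Thus $\hat y=(m^\circ)^2y^\circ$ and $d\hat x=(m^\circ)^2dx^\circ$. In other words, $\hat z$ is the transform of $z^\circ$. Apply (G). ∎

### 3.2. Changing the energy and the boundary condition

Write $T_\lambda\Theta=\Theta(\lambda+\cdot)$. Let $\bar{\mathcal P}$ be the law of $e^{iU}\Theta$, with $U$ independent and uniform on $[0,2\pi]$.

**Lemma 3.2.** For all real $\lambda$, we have $\mathcal P\sim\bar{\mathcal P}\sim T_\lambda\bar{\mathcal P}$.

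*Proof.* For $\lambda,q\in\mathbb R$, choose an adapted solution $(\tilde A,\tilde C)$ for $\tilde z$ with parameter $\lambda$, as follows.

- If $\lambda\ne0$, take the image under (2.5) of the solution with $(A,C)(0)=(\lambda,q)$.
- If $\lambda=0$, take $(q,\,1-q\tilde x)$.

In the first case $C(t)-C(0)=O(t^{1/3})$, so integration by parts gives $\tilde C=1+\int_0^tm\,dC=1+O(t^{4/3})$. Also $\tilde y\tilde A=myA=O(t)$. Both estimates hold in the second case too. The associated function $\psi_*$ and phase $\alpha_*$ therefore satisfy

$$|\psi_*|^2=\tilde y^{-1}\big(1+O(t^{4/3})\big),\qquad e^{-i\alpha_*}=1+O(t). \tag{3.3}$$

Define a path on $(0,1]$ by
$$d\hat B=e^{-i\alpha_*}d\tilde B,\qquad\hat y=|\psi_*|^{-2},\qquad\hat x=\int_0^t\hat y\,d\hat B_1 .$$
By (2.2), $\hat z$ is driven by $\hat B$. Moreover, multiplication by $e^{-i\alpha_*/2}$ takes solutions $\psi$ for $\tilde z$ with parameter $\lambda+\mu$ to solutions for $\hat z$ with parameter $\mu$. It preserves $|\psi|$, and hence recessiveness. So the function $\Theta$ belonging to $\hat z$ is

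$$\hat\Theta=e^{-i\alpha_*(1)}\,T_\lambda\Theta. \tag{3.4}$$

We now apply Lemma 3.1. By (3.3), the difference $e(t)=\frac f{2\hat y}-\frac{m'}{m^2}$ is $O(t^{-2/3})$, and so is integrable. For an integer $\kappa\ge1$ put
$$M=\frac1m+\kappa-\int_0^te .$$
Then $M'=-f/(2\hat y)$, $\hat yM^2\to1$ and $-M'/M=(m'/m)(1+O(t))$. By (3.1), the drift condition of Lemma 3.1 holds with
$$dW=e^{-i\alpha_*}dB,\qquad h=2i\Big(\frac{m'}m\,e^{-i\alpha_*}+\frac{M'}M\Big).$$
The singular terms cancel, so $h$ is bounded near $0$. It is therefore bounded on $(0,1]$ whenever $M(1)>0$. Almost surely $M(1)>0$ for large $\kappa$. Hence

$$\mathrm{Law}(\hat z)\ll\mathbb Q|_{(0,1]}\qquad\text{for every }\lambda\text{ and }q. \tag{3.5}$$

For $\lambda=0$ we have $\psi_*=(1-q\tilde z)/\sqrt{\tilde y}$, and Itô's formula gives $\hat z=\tilde z/(1-q\tilde z)$. The maps with parameters $q$ and $-q$ are inverse to each other. So (3.5) is an equivalence when $\lambda=0$.

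Finally, take $q$ to be an independent Gaussian variable. The vector $\psi_*(1)$ moves along a line that misses the origin as $q$ varies. Given the path, the law of $e^{i\alpha_*(1)}$ is therefore equivalent to the uniform law. By (3.4), the law of $\hat\Theta$ is then equivalent to $T_\lambda\bar{\mathcal P}$.

We conclude that $T_\lambda\bar{\mathcal P}\ll\mathcal P$ for all $\lambda$, and that $\bar{\mathcal P}\sim\mathcal P$. Using both $\lambda$ and $-\lambda$ gives $T_\lambda\bar{\mathcal P}\sim\bar{\mathcal P}$. ∎

### 3.3. Proof of Theorem 1.4

Given a function $\Theta$, solve the SDE in (1.3) for $t\ge1$ under $\mathbb P_1$, starting from $e^{i\alpha^\mu(1)}=\Theta(\mu)$. Let $\mathsf K_t(\Theta)$ be the law of $\{\mu:\alpha^\mu(t)\in2\pi\mathbb Z\}$. If $\Theta$ is independent of the noise and has law $\mathcal R$, write $\mathcal R\mathsf K_t$ for the resulting law. Write $\mathcal R\mathsf K$ for the law of the almost sure limit as $t\to\infty$, when that limit exists.

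**Step 1: $\mathcal P\mathsf K$ exists and is equivalent to $P^!$.** Let $\check z$ agree with $\tilde z$ on $(0,1]$ and be driven by $B$ afterwards. The right side of (3.2), computed for $\check z$, has law $\mathcal P\mathsf K_t$. By Lemma 2.1, it suffices to show that $\mathrm{Law}(\check z)\sim\mathbb Q$.

Under $\mathbb P_1$, the function $m'$ decays exponentially. Thus $\int_1^\infty(m'/m)^2<\infty$, and (G) gives $\mathbb Q\ll\mathrm{Law}(\check z)$.

For the converse, apply Lemma 3.1 to $\check z$ with $W=B$ and
$$M(t)=\frac1{m(1)}+\kappa-\int_1^t\frac f{2\check y}.$$
On $(0,1]$ we have $M=1/m+\kappa$, and $h=2i\kappa m'/(1+\kappa m)$ is bounded. After time $1$ we have $h=2iM'/M$, which decays exponentially on the event $\{M(\infty)>0\}$. These events exhaust the probability space as $\kappa\to\infty$.

**Step 2: averaging over rotations makes $\mathsf K_t$ commute with translations.** Let $\Phi^\mu$ be the flow of the SDE in (2.6) from time $1$ to time $t$. For fixed $\phi$, the differences $\Phi^\mu(\arg\Theta(\mu))-\Phi^0(\phi)$ solve the SDE in (1.3), starting from $\arg\Theta-\phi$. For the corresponding noise $B$, differentiating the flow gives
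$$\partial_\phi\Phi^0(\phi)=y(t)/y(1),$$
which is the density of $\mathbb P_1$. The substitution $U=\Phi^0(\phi)$ therefore yields

$$\int_0^{2\pi}\mathsf K_t(e^{-i\phi}\Theta)\,\frac{d\phi}{2\pi}=\mathrm{Law}\,\{\mu:\Phi^\mu(\arg\Theta(\mu))\in U+2\pi\mathbb Z\}. \tag{3.6}$$

Replacing $\mu$ by $\lambda+\mu$ in the flow amounts to a deterministic time-dependent rotation of $dZ$, together with a shift of the final phase that is absorbed by $U$. So replacing $\Theta$ by $T_\lambda\Theta$ translates the law (3.6) by $-\lambda$. Since $\bar{\mathcal P}$ is invariant under rotations, $(T_\lambda\bar{\mathcal P})\mathsf K_t$ is the translate of $\bar{\mathcal P}\mathsf K_t$ by $-\lambda$.

**Conclusion.** By Lemma 3.2 and Step 1, the limits $\bar{\mathcal P}\mathsf K$ and $(T_\lambda\bar{\mathcal P})\mathsf K$ exist, and both are equivalent to $P^!$. By Step 2, the second is the translate of the first by $-\lambda$. Thus all translates of $P^!$ are equivalent, and Lemma 2.2 completes the proof. ∎

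## 4. Removing an eigenvalue

This section proves Theorem 1.5(1). Its hypothesis says that $\ell(t)=\log(f(t)/f(0))$ is a Cameron–Martin function. In particular $\ell(t)=O(\sqrt t)$, so $m(\infty)=\infty$ almost surely under $\mathbb P$.

**Lemma 4.1.** Under this hypothesis, $\mathcal S=\Lambda_f$ almost surely under $\mathbb P$.

*Proof.* For $\mathrm{Sine}_\beta$ with $\beta\le2$, this is the phenomenon of [VV1, Theorem 7]. By symmetry, it suffices to show that $\lfloor\alpha^\lambda(t)/2\pi\rfloor\to N(\lambda)$ for each fixed $\lambda>0$.

This can fail only if $\alpha^\lambda$ converges to $2\pi N(\lambda)$ strictly from below. On that event, $w=x+C^\lambda/A^\lambda$ is finite for large $t$, and
$$\frac{w-x}y=-\cot\frac{\alpha^\lambda}2\to+\infty,\qquad w'\ge\lambda m'(w-x)^2 .$$

The limit $x_\infty=\lim x(t)$ exists. If the increasing function $w$ eventually exceeds $x_\infty$, then for large $t$
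$$-\Big(\frac1{w-x_\infty}\Big)'\ge\frac{\lambda m'}4 .$$
This contradicts $m(\infty)=\infty$.

Otherwise $(x_\infty-x(t))/y(t)\to\infty$. That event has probability zero, because the law of this ratio does not depend on $t$. ∎

We use the following theorem of Matsumoto and Yor [MY]. If $b$ is a Brownian motion with drift $-\nu<0$, then
$$b(t)-\log\frac{\int_t^\infty e^{2b}}{\int_0^\infty e^{2b}}$$
is a Brownian motion with drift $+\nu$. Take $\nu=1$ and $R(t)=2b(t/4)$. It follows that the map

$$\mathcal M(R)(t)=R(t)-2\log\frac{\int_t^\infty e^R}{\int_0^\infty e^R}$$

takes Brownian motion with drift $-\frac12$ to Brownian motion with drift $+\frac12$.

*Proof of Theorem 1.5(1).* Work under $\mathbb P_0$. Then $r=-\log y$ is a Brownian motion with drift $-\frac12$, and $L=m(\infty)$ is finite.

Apply (2.4) with $g=m-L$ and divide the resulting path by $L^2$. This gives a path starting at $i$, with
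$$\tilde y=(1-m/L)^2y,\qquad\tilde x=\int_0^t\tilde y\,dB_1 .$$
The use of $L$ causes no difficulty, since the transformation is pathwise and $B_1$ is independent of $y$. By (2.5), $\tilde A(0)=0$ and $\tilde A$ has the same zeros as $A$. Thus $z$ and $\tilde z$ have the same configuration $\mathcal S$.

Since $m'=\frac12f(0)e^{r+\ell}$, we have the identity
$$-\log\tilde y=\mathcal M(r+\ell)-\ell .$$
Adding or subtracting $\ell$ preserves the measure class of a drifted Brownian motion on $[0,\infty)$. So the law of $-\log\tilde y$ is equivalent to that of Brownian motion with drift $+\frac12$, which is the law of $-\log y$ under $\mathbb P$.

The conditional law of $\tilde x$ given $\tilde y$ is the same as that of $x$ given $y$. Hence the law of $\tilde z$ under $\mathbb P_0$ is equivalent to the law of $z$ under $\mathbb P$.

Now apply the map $\mathcal S$ to both laws. Lemmas 2.1 and 4.1 give $P^!\sim P$, and Lemma 2.2 gives the statement on conditional laws. ∎

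## 5. Variance estimates and rigidity

Throughout this section we work under $\mathbb P$.

### 5.1. The number variance

*Proof of Proposition 1.6.* Fix $\lambda>0$. Let $\Psi$ be the $2\pi$-periodic function equal to $a(2\pi-a)$ on $[0,2\pi]$. The process $\alpha^\lambda$ never falls below a multiple of $2\pi$ that it has reached. We may therefore apply Itô's formula to $\Psi(\alpha^\lambda)$ between the hitting times of successive multiples.

We have $0\le\Psi\le\pi^2$, $|\Psi'|\le2\pi$, $\Psi''=-2$ and $d\langle\alpha^\lambda\rangle=2(1-\cos\alpha^\lambda)\,dt$. Taking expectations gives

$$2\int_t^\infty\mathbb E\big(1-\cos\alpha^\lambda(u)\big)\,du\le\pi^2+2\pi\lambda F(t). \tag{5.1}$$

Thus the martingale part of $\alpha^\lambda$ is bounded in $L^2$, and
$$4\pi^2\,\mathrm{Var}\,N(\lambda)=2\int_0^\infty\mathbb E(1-\cos\alpha^\lambda(u))\,du.$$
The interval $[0,t]$ contributes at most $4t$. ∎

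### 5.2. Low frequencies

The process $\lambda\mapsto\alpha^\lambda(t)$ has stationary increments. Hence there are probability measures $\nu_t,\nu_t^{(2)}$ with
$$\mathbb Ee^{i\alpha^\lambda(t)}=\int e^{i\lambda k}\nu_t(dk),\qquad\mathbb Ee^{2i\alpha^\lambda(t)}=\int e^{i\lambda k}\nu^{(2)}_t(dk).$$

Both are supported on $[0,\infty)$. Indeed, (2.1) gives $\mathrm{Im}(C^\mu\overline{A^\mu})\ge0$ when $\mathrm{Im}\,\mu\ge0$. So $e^{i\alpha^\mu}=(C^\mu-iyA^\mu)/(C^\mu+iyA^\mu)$ extends to a bounded analytic function in the upper half-plane.

Put $\nu=\int_0^\infty\nu_t\,dt$. For a real Schwartz function $\varphi$, write $\Lambda_f(\varphi)=-\int\varphi'N\,d\lambda$ and insert (1.3). Stochastic Fubini is justified by Proposition 1.6. Since $\int\varphi'=0$, the Itô isometry gives

$$4\pi^2\,\mathrm{Var}\,\Lambda_f(\varphi)=\int_0^\infty\mathbb E\Big|\int\varphi'(\lambda)e^{i\alpha^\lambda(t)}d\lambda\Big|^2dt=\int k^2|\hat\varphi(k)|^2\,\nu(dk), \tag{5.2}$$

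where $\hat\varphi(k)=\int\varphi(\lambda)e^{ik\lambda}d\lambda$.

**Lemma 5.1.** There is a constant $c_f$ such that $\nu[K,2K]\le c_fD(K)$ for $0<K\le\frac14$.

*Proof.* Itô's formula gives
$$\partial_t\mathbb Ee^{i\alpha^\lambda}=(i\lambda f-1)\,\mathbb Ee^{i\alpha^\lambda}+\tfrac12\big(1+\mathbb Ee^{2i\alpha^\lambda}\big).$$
This is the first of the transport equations familiar from randomly layered media [FGPS]. Solving it, we obtain
$$\nu_t=e^{-t}\delta_{1-F(t)}+\int_0^te^{-(t-u)}\,\delta_{F(u)-F(t)}*\tfrac12\big(\delta_0+\nu^{(2)}_u\big)\,du .$$
Since $F(u)-F(t)\ge(t-u)f(t)$ and $\nu_u^{(2)}$ lives on $[0,\infty)$,
$$\nu_t[0,2K]\le1_{\{F(t)\ge1/2\}}+2K/f(t). \tag{5.3}$$

Let $t_K$ be the length of the interval $\{f>K\}$. Then
$$D(K)=1+\int_0^{t_K}\frac Kf\,dt+\frac{F(t_K)}K. \tag{5.4}$$

Use (5.3) for $t<t_K$. For $t\ge t_K$, use the standard tail bound
$$\nu_t[K,\infty)\le K\int_0^{2/K}\mathbb E(1-\cos\alpha^\lambda(t))\,d\lambda .$$
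By (5.1), the integral of this bound over $t\ge t_K$ is at most $\pi^2+4\pi F(t_K)/K$. Adding the two contributions proves the lemma. ∎

*Proof of Theorem 1.5(2).* We use the small-variance method of [GP]. Since $D$ changes by at most a factor $2$ when $K$ does, the hypothesis says that $\sum_jD(2^{-j})^{-1}=\infty$.

Choose a real even Schwartz function $\chi$ with $\chi(0)=1$ and with $\hat\chi$ supported in $1<|k|<2$. For $2\le j_0<j_1$, put
$$\varphi(\lambda)=\sum_{j=j_0}^{j_1}a_j\,\chi(2^{-j}\lambda),\qquad a_j=\frac{D(2^{-j})^{-1}}{\sum_{i=j_0}^{j_1}D(2^{-i})^{-1}}.$$
The summands have disjoint Fourier supports. By (5.2) and Lemma 5.1,
$$\mathrm{Var}\,\Lambda_f(\varphi)\le c\sum_ja_j^2D(2^{-j})=c\Big(\sum_{j=j_0}^{j_1}D(2^{-j})^{-1}\Big)^{-1}.$$

Let $j_0\to\infty$, choosing $j_1$ so large that this bound tends to zero. Then $\varphi\to1$ uniformly on any bounded Borel set $I$. Therefore
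$$\mathbb E\Lambda_f(\varphi)-\Lambda_f(\varphi1_{I^c})\longrightarrow\Lambda_f(I)\quad\text{in }L^1 .$$
The left side depends only on the points outside $I$. ∎

### 5.3. Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* On $\{f>0\}$ put $b=f/F$. At $t=t(s)$ we have
$$b=\frac2{\rho^2s\sigma(s)^2},\qquad\frac{f'}f=2\,\frac{s\sigma'(s)}{\sigma(s)}\,b,\qquad\text{and}\qquad\int b^2\,dt=\frac{2J}{\rho^2}.$$

Suppose that $J<\infty$. By Cauchy–Schwarz, $\int_0^1\sigma^2=\infty$, so $f$ is positive everywhere. Also $f'/f\in L^2$. Theorem 1.5(1) gives alternative (2).

Suppose that $J=\infty$. In view of Theorem 1.4, it remains to check the hypothesis of Theorem 1.5(2). There are two cases.

*Case 1: $s\sigma(s)^2$ is bounded.* Then $f\ge b_0F$ for some $b_0>0$, so $F(t_K)\le K/b_0$. If $t_K>1$, then $F(t_K-1)\ge K$. Hence for $t\le t_K-1$,
$$f(t)\ge b_0F(t)\ge b_0Ke^{b_0(t_K-1-t)}.$$
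By (5.4), $D\le2+b_0^{-1}+b_0^{-2}$, and the required integral diverges.

*Case 2: $s\sigma(s)^2$ increases to infinity as $s\downarrow0$.* Then $f>0$ everywhere, and $b$ is nonincreasing on some $[t_1,\infty)$. There $-f'/f=b-b'/b\ge b$. For $t_1\le u\le t$,
$$f(u)=b(u)F(u)\ge f(t)\,e^{b(t)(t-u)} .$$
By (5.4), $D(f(t))\le1+t_1+2/b(t)\le c/b(t)$. Substituting $K=f(t)$ gives
$$\int_0^{f(t_1)}\frac{dK}{K\,D(K)}\ge\frac1c\int_{t_1}^\infty b^2\,dt=\infty .\qquad∎$$

*Proof of Corollary 1.3.* The listed profiles satisfy the hypotheses of Theorem 1.2, and $J$ is an elementary integral. It remains to treat $\eta Sch^\phi$.

For $\eta>0$, the speed vanishes after a finite time $t_*$. The later flow of (2.6) is one random circle diffeomorphism, the same for all $\lambda$, with a rotation-invariant law. So the processes $\Lambda_t$, $t\ge t_*$, in the proof of Lemma 2.1 all have the same law, which must be $P$.

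In (1.2), subtract $G(u)=\rho\int_0^u\sigma(1-v)\,d\mathcal B(v)$ from all the phases. After the time change, the differences solve (2.6), driven by a Brownian motion independent of $\mathcal B$. Thus $\eta Sch^\phi$ is $\Lambda_{t_*}$ with $U$ replaced by the independent Gaussian variable $\phi-G(1)$.

This variable has a positive density modulo $2\pi$, so the law of $\eta Sch^\phi$ is equivalent to $P$. Alternative (1) is preserved under an equivalent change of measure. ∎

## 6. Process level convergence

This section proves Theorem 1.1. We cut the interval near its singular end, as in [VV1, KVV], and control the remaining piece by integrating over the energy.

Fix $\delta>0$ and put $k=\lfloor(1-\delta)n\rfloor$ and $\zeta=E/2+i/\rho$. At the energy $E+\lambda/(\rho n)$, let $\psi$ and $\chi$ solve the eigenvalue recursion with $(\psi_0,\psi_1)=(0,1)$ and $(\chi_n,\chi_{n+1})=(1,0)$. Define continuous phases by
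$$e^{i\vartheta_L(\lambda)}=\frac{\psi_{k+1}-\zeta\psi_k}{\psi_{k+1}-\bar\zeta\psi_k},\qquad e^{i\vartheta_R(\lambda)}=\frac{\chi_{k+1}-\zeta\chi_k}{\chi_{k+1}-\bar\zeta\chi_k}.$$
These functions are independent. The first increases, the second decreases, and
$$\Lambda_{n,E}=\{\lambda:\vartheta_L(\lambda)-\vartheta_R(\lambda)\in2\pi\mathbb Z\}.$$

*The left phase.* The variables $q_\ell=\zeta^\ell(\psi_{\ell+1}-\zeta\psi_\ell)$ satisfy
$$q_\ell=q_{\ell-1}+\frac i2\Big(\frac\lambda n-\frac{\rho\,\omega_\ell}{\sqrt n}\,\sigma\Big(\frac{n+1-\ell}n\Big)\Big)\big(q_{\ell-1}-\zeta^{2\ell}\bar q_{\ell-1}\big).$$
For $\ell\le k$, the profile is smooth and bounded, and the increments have third moments $O(n^{-3/2})$ on bounded sets. Since $\zeta^2,\zeta^4\ne1$, the terms containing $\zeta^{\pm2\ell}$ or $\zeta^{\pm4\ell}$ average out of the time-integrated drift and covariance.

These are the conditions checked in [Han, Section 2] for the diffusion approximation of [KVV, Appendix], and the same argument applies here. For finitely many $\lambda$ jointly, $q_{\lfloor nu\rfloor}$ converges on $[0,1-\delta]$ to the solution of
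$$dq=\tfrac{i\lambda}2q\,du+\tfrac12\rho\,\sigma(1-u)\,(iq\,d\mathcal B+\bar q\,d\mathcal W),\qquad q(0)=1.$$
The phase $2\arg q$ solves (1.2). Hence, up to a deterministic constant depending on $n$, the function $\vartheta_L$ converges in finite-dimensional distributions to $\lambda\mapsto\vartheta^\lambda(1-\delta)$. In particular:

- the shifted variable $\vartheta_L(0)$ has a Gaussian limit, whose variance tends to infinity as $\delta\to0$;
- the increments $\vartheta_L(\lambda)-\vartheta_L(0)$ converge jointly to $\alpha^\lambda(t(\delta))$, and $t(\delta)\to\infty$ as $\delta\to0$.

*The right phase.* As a function of the energy, $\chi_{k+1}/\chi_k$ is a diagonal resolvent entry of the block $\{k+1,\dots,n\}$. It is monotone between its $n-k$ poles. Its image under $w\mapsto(w-i)/(w+i)$ therefore has an argument of total variation $2\pi(n-k)$.

For $E$ in a compact set $\mathcal E\subset(-2,2)$, replacing $i$ by $\zeta$ changes arc lengths by a bounded factor. Fubini's theorem gives the deterministic bound
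$$\int_{\mathcal E}|\vartheta_R(\lambda)-\vartheta_R(0)|\,dE\le c_{\mathcal E}\,|\lambda|\,(\delta+1/n). \tag{6.1}$$

*Counting.* Fix $\lambda_1,\dots,\lambda_p$ and a small $\varepsilon>0$. Suppose that:

1. $\vartheta_L(0)-\vartheta_R(0)$ is at distance more than $2\varepsilon$ from $2\pi\mathbb Z$;
2. each $\vartheta_L(\lambda_j)-\vartheta_L(0)$ is within $\varepsilon$ of $2\pi\mathbb Z$;
3. each $|\vartheta_R(\lambda_j)-\vartheta_R(0)|$ is less than $\varepsilon$.

Then the counting function of $\Lambda_{n,E}$ at $\lambda_j$ is the integer nearest to $(\vartheta_L(\lambda_j)-\vartheta_L(0))/2\pi$.

Integrate the probability that one of these conditions fails over $E\in\mathcal E$. This integral tends to zero when we let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. For the first condition, use independence and the Gaussian limit. For the second, use $\alpha^\lambda(t)\to2\pi N(\lambda)$. For the third, use (6.1).

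In the same limits, the nearest integers converge jointly in law to $(N(\lambda_j))_j$. So the total variation distance between the laws of the two vectors of counts tends to zero in $L^1(dE)$.

Every subsequence therefore has a further subsequence along which, for almost every $E$, all finite-dimensional distributions of the counting function at rational points converge. For these $E$ we have $\Lambda_{n,E}\Rightarrow\Lambda_{\sigma,E}$. Bounded convergence completes the proof. ∎
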